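# Establishing Refinement in Polynomial Time When the Final Antichain Has Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a trace, stable failures or failures-divergences refinement holds, the antichain algorithms of Laveaux, Groote and Willemse end with an antichain that is independent of the search order. Its *width* $k$ is the largest number of sets that it stores for one implementation state. We show that these algorithms can take exponential time in every search order, even for $k=1$. We then give a decision procedure that takes time $O(mn^{k+1})$ whenever the refinement holds, after polynomial preprocessing of the specification. Here $m$ is the size of the implementation and $n$ is the number of specification states. If the antichain can be reached through sets of at most $h$ states, the time is also bounded by $m(k+h)^{O(\min(k,h))}$. Finally, we show that valid refinements can be established in time polynomial in the input and the final antichain if and only if $\mathsf P=\mathsf{NP}$. Lowering the exponent $k+1$ by more than three, for large fixed $k$, would give an exponential speed-up for circuit satisfiability.

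## 1 Introduction

Refinement checking asks whether every behaviour of an implementation is permitted by a specification. In CSP, behaviours are compared by their traces, their stable failures, or their failures and divergences [Ros10]. The problem is PSPACE-hard [KS90], and the classical algorithm applies a subset construction to the specification. Antichain algorithms [WDHR06, ACH+10, WSS+12] shorten this construction by keeping only the minimal subsets found for each implementation state.

Laveaux, Groote and Willemse [LGW21] discovered that the breadth-first versions of the algorithms in [WSS+12] can do exponentially more work than the size of the antichain suggests. They gave corrected algorithms that remove the cause of this overhead. Their measurements also show how small antichains can be. In all seven of their practical benchmarks, the antichain of their stable failures algorithm holds on average fewer than two sets per implementation state [LGW21, Tables 1, 4 and 6].

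This raises the question whether a refinement with a small final antichain can always be established quickly, by their algorithms or by any other. We answer it in terms of two parameters. The *width* $k$ is the largest number of sets that the final antichain holds for one implementation state. The *height* $h$ is the least number such that the whole final antichain can be reached through sets of at most $h$ states. Let $m$ be the size of the implementation and $n$ the number of specification states.

We make three contributions. Each applies to all three refinement relations, and all time bounds concern instances on which the refinement holds.

First, the algorithms of [LGW21] still have exponential overhead. At width one they can need $2^{n-2}$ insertions, and at width one and fixed height $h$ they can need $\Omega(n^{h-2})$ insertions. No search order avoids this.

Second, we give a decision procedure that, after polynomial preprocessing of the specification, runs in time

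$$\min\left\{\,O(mn^{k+1}),\ \ m\,(k+h)^{O(\min(k,h))}\,\right\}.$$

It does not need to know $k$ or $h$. Thus bounded width gives polynomial time, and bounded width and height give time linear in the implementation. The first bound also holds when $k$ is the width of *any* antichain that proves the refinement, whether or not its sets are reachable.

Third, we prove corresponding lower bounds. Time polynomial in the input and the final antichain is attainable exactly if $\mathsf P=\mathsf{NP}$. Fixed-parameter tractability in $k$ alone would imply $\mathsf{FPT}=\mathsf{W[P]}$, and in $h$ alone it would imply $\mathsf{FPT}=\mathsf{W[2]}$. For large fixed $k$, the exponent $k+1$ cannot be lowered by more than three unless circuit satisfiability can be solved exponentially faster than by exhaustive search.

Several ingredients come from earlier work. The fixed point in Section 5.1 is essentially Etessami's multipebble simulation [Ete02], played backwards; for one pebble it is a backward simulation [LV95]. Such relations are known to be computable in polynomial time for a fixed number of pebbles, and they are used to approximate inclusion [CM19]. What we add is that the antichain width bounds the number of pebbles needed. This rests on the conversion of $k$-term DNF to $k$-CNF used by Pitt and Valiant [PV88], and the elimination of candidate clauses is as in Houdini [FL01].

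Section 5.2 adapts the standard approximation argument for hitting sets [BE81]. Section 5.3 replaces sunflowers [ER60] by their cores, as in [Raz85]. Our hard instances extend the binary counter of Ryzhikov [Ryz24].

The automaton width of Kuperberg and Majumdar [KM18] is a different parameter: it counts the states that must be tracked in a forward simulation. The parameters of Baburin and Cotterell [BC26] bound the entire subset construction, which can be exponential at antichain width one. Feldman et al. [FISS20] prove that short invariants are hard to infer for general propositional transition systems. Our lower bounds concern subset constructions, where a proposed antichain can be checked in polynomial time. We know of no earlier time bound in terms of the width of the final antichain.

**Outline.** Section 2 fixes notation, and Section 3 puts the three refinement problems in a common form. Section 4 analyses the existing antichain algorithms. The new algorithms are in Section 5 and the lower bounds are in Section 6.

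## 2 Preliminaries

A labelled transition system (LTS) $\mathcal L=(S,\iota,\to)$ has a finite set of states $S$, an initial state $\iota$, and transitions labelled by a finite set $\mathit{Act}$ of visible actions or by the internal action $\tau$. For $\rho\in\mathit{Act}^*$, we write $s\overset{\rho}{\Rightarrow}t$ if some path from $s$ to $t$ has visible labels $\rho$. The set $\mathsf{enabled}(s)$ contains the labels of the transitions leaving $s$. A state is *stable* if it has no outgoing $\tau$-transition, and it *diverges* if it starts an infinite $\tau$-path.

A *weak trace* is a sequence $\rho$ with $\iota\overset{\rho}{\Rightarrow}t$ for some $t$. If $t$ is stable and $X\subseteq\mathit{Act}\setminus\mathsf{enabled}(t)$, then $(\rho,X)$ is a *failure*. If $t$ diverges, then $\rho$ and all its extensions are *divergences*.

**Definition 2.1.** Let $\mathcal L_1=(S_1,\iota_1,\to_1)$ be the specification and $\mathcal L_2=(S_2,\iota_2,\to_2)$ the implementation.

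- $\mathcal L_1\sqsubseteq_{\mathsf{tr}}\mathcal L_2$ if every weak trace of $\mathcal L_2$ is one of $\mathcal L_1$.
- $\mathcal L_1\sqsubseteq_{\mathsf{sfr}}\mathcal L_2$ if, in addition, every failure of $\mathcal L_2$ is one of $\mathcal L_1$.
- $\mathcal L_1\sqsubseteq_{\mathsf{fdr}}\mathcal L_2$ if every divergence of $\mathcal L_2$ is one of $\mathcal L_1$, and every failure $(\rho,X)$ of $\mathcal L_2$ is one of $\mathcal L_1$ unless $\rho$ is a divergence of $\mathcal L_1$.

An *instance* consists of the two LTSs and one of these relations. It is *valid* if the relation holds. We write

$$n=|S_1|,\qquad m=|S_2|+|{\to_2}|,\qquad |\mathcal L_1|=n+|{\to_1}|+|\mathit{Act}|.$$

Two sets *meet* if they intersect. All algorithms are deterministic and run on a unit-cost random access machine.

## 3 Refinement Checking

Let $U_0=\{q\mid\iota_1\overset{\epsilon}{\Rightarrow}q\}$. For $U\subseteq S_1$ and $a\in\mathit{Act}$, define

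$$\mathsf{post}_a(U)=\{q'\mid\exists q\in U:q\overset{a}{\Rightarrow}q'\},\qquad \mathsf{post}_\tau(U)=U.$$

These maps preserve unions. We abbreviate $\mathsf{post}_a(\{q\})$ to $\mathsf{post}_a(q)$.

For stable $s\in S_2$, let $E_s$ be the set of stable $q\in S_1$ with $\mathsf{enabled}(q)\subseteq\mathsf{enabled}(s)$. For unstable $s$, let $E_s=S_1$. The refinement relation determines sets $D,G_s\subseteq S_1$ as follows.

| Relation | $D$ | $G_s$ |
|---|---|---|
| $\sqsubseteq_{\mathsf{tr}}$ | $\emptyset$ | $S_1$ |
| $\sqsubseteq_{\mathsf{sfr}}$ | $\emptyset$ | $E_s$ |
| $\sqsubseteq_{\mathsf{fdr}}$ | the diverging states of $\mathcal L_1$ | $D$ if $s$ diverges, and $D\cup E_s$ otherwise |

There is a *step* $(U,s)\to(\mathsf{post}_a(U),t)$ whenever $s\xrightarrow{a}_2t$ and $U\cap D=\emptyset$. A pair is *reachable* if a sequence of steps leads to it from $(U_0,\iota_2)$. A pair $(U,s)$ is a *witness* if $U\cap G_s=\emptyset$.

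**Theorem 3.1** ([LGW21, Section 3]). *An instance is valid if and only if no witness is reachable.*

Our formulation differs from the original in two inessential ways. The original compares the refusals of a stable state $s$ with those of $U$. Since $\mathit{Act}\setminus\mathsf{enabled}(s)$ is the largest refusal of $s$, that comparison succeeds exactly when $U$ meets $E_s$. The original also allows $\tau$-steps when $U$ meets $D$. These leave $U$ unchanged and never lead to a witness.

**Definition 3.2.** An *invariant* is a family $J=(J_s)_{s\in S_2}$ of upward closed subsets of $\mathcal P(S_1)$ such that $U_0\in J_{\iota_2}$, and such that $U\in J_s$ and $(U,s)\to(U',t)$ imply $U'\in J_t$. It is *safe* if every $U\in J_s$ meets $G_s$, for all $s$. Its *width* is the largest number of minimal members of any $J_s$.

Let $I_s$ be the upward closure of $\{U\mid(U,s)\text{ is reachable}\}$.

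**Lemma 3.3.** *The family $I$ is the least invariant. An instance is valid iff $I$ is safe, and this holds iff some invariant is safe.*

*Proof.* If $A\subseteq U$ and $(U,s)\to(U',t)$, then $A$ avoids $D$, so $(A,s)\to(A',t)$ for some $A'\subseteq U'$. Hence $I$ is an invariant. Every invariant contains all reachable pairs, by induction, and therefore contains $I$. The rest follows from Theorem 3.1. ∎

**Definition 3.4.** The *final antichain* of a valid instance consists of the pairs $(U,s)$ with $U$ minimal in $I_s$.

- The *width* $k$ of the instance is the width of $I$.
- Its *optimal width* $k^*\le k$ is the least width of a safe invariant.
- Its *height* $h$ is the least number such that every pair in the final antichain is reachable along a path whose sets all have at most $h$ elements.

All three numbers are positive.

## 4 The Cost of Antichain Algorithms

Algorithms 4–6 of [LGW21] follow one scheme, which we call *the antichain algorithm*. It inserts $(U_0,\iota_2)$ into an antichain and a work list. It then repeatedly takes a pair from the work list and computes its successors. A successor $(U,t)$ is discarded if the antichain contains some $(A,t)$ with $A\subseteq U$. Otherwise it is inserted into both structures, and larger pairs with state $t$ are removed from the antichain. The algorithm stops when it finds a witness or the work list is empty. We allow pairs and successors to be processed in any order.

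On a valid instance, every inserted pair is reachable and is eventually expanded. The upward closure of the antichain never shrinks. At termination this closure is therefore an invariant contained in $I$, so the algorithm ends with the final antichain. Every inserted pair other than the first is a successor of an earlier one. Hence, in any run, the largest inserted set has at least $h$ elements.

The algorithm is efficient if the antichain stays narrow *throughout* the run.

**Proposition 4.1.** *Suppose that the antichain never holds more than $p$ sets for a state $s$, and that all sets inserted for $s$ have at most $w$ elements. Then at most $\binom{p+w}{p}$ sets are inserted for $s$.*

*Proof.* Let $U_1,U_2,\dots$ be these sets. Just before $U_j$ is inserted, each set stored for $s$ has an element outside $U_j$. Collect one such element per stored set into $V_j$. Then $|V_j|\le p$ and $U_j\cap V_j=\emptyset$. For $i<j$, the set $U_i$ contains a stored set, so $U_i\cap V_j\ne\emptyset$. Frankl's theorem [Fra82] states that a sequence of pairs with these size and intersection properties has length at most $\binom{p+w}{p}$. ∎

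A narrow *final* antichain gives no such guarantee. We show this with a counter that is used again in Section 6. For $b=1$ it is the counter of [Ryz24].

Let $R=\{1,\dots,r\}$, with $r=bw$, be divided into $w$ consecutive *blocks* of size $b$. Order the subsets of $R$ as binary numbers: $y<x$ if the largest element on which they differ belongs to $x$. This total order extends inclusion. A *candidate* is a subset with at most one element in each block, so there are $(b+1)^w$ candidates.

Let $T_j$ be the largest candidate contained in $\{1,\dots,j-1\}$. For nonempty $x\subseteq R$ with least element $j$, put

$$x^-=(x\setminus\{j\})\cup T_j.$$

**Lemma 4.2.** *We have $x^-<x$, and every candidate $y<x$ satisfies $y\le x^-$. If $x$ is a candidate, then so is $x^-$.*

*Proof.* The largest difference between $x$ and $x^-$ is $j\in x$, so $x^-<x$.

Let $i$ be the largest difference between $y$ and $x$. Then $i\in x$, so $i\ge j$. If $i>j$, then $y<x^-$, because $x^-$ agrees with $x$ above $j$. If $i=j$, then $y$ and $x^-$ agree from $j$ upwards. The part of $y$ below $j$ is a candidate and hence at most $T_j$, so $y\le x^-$.

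Finally, if $x$ is a candidate, then $x\setminus\{j\}$ lies in blocks above that of $j$, and $T_j$ avoids those blocks. ∎

An implementation is *universal* if it has one state, with a self-loop for every visible action and no other transitions.

**Proposition 4.3.** *For all $b,w\ge1$ and each of the three relations, there is a valid instance with $n=bw+2$, width $1$ and height at most $w+2$, on which every run of the antichain algorithm makes at least $(b+1)^w$ insertions.*

*Proof.* The implementation is universal. The specification has states $R\cup\{z,\iota_1\}$, with $\tau$-transitions from $\iota_1$ to all states in $T_{r+1}\cup\{z\}$. There is one action for each $j\in R$. It loops on $z$ and on every $q>j$, leads from $j$ to all of $T_j$, and leads from every $q<j$ to all of $R$.

No state diverges, and every reachable set contains the stable state $z$. So the instance is valid for all three relations.

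Write $x=U\cap R$. A step changes $x$ into $x$, $x^-$ or $R$, and the action for $\min x$ changes it into $x^-$. Counting down through the candidates reaches $\{z\}$ using sets of size at most $w+2$. Thus $\{z\}$ is the only set in the final antichain.

In any run, the inserted pairs contain a path from $U_0$ to $\{z\}$. Along this path, $x$ goes from the largest candidate to the smallest. By Lemma 4.2, no step goes from above a candidate to below it. Hence the path visits every candidate. ∎

Taking $b=1$ gives $2^{n-2}$ insertions, and fixing $w$ gives $\Omega(n^w)$.

## 5 Algorithms for Narrow Antichains

The following theorem is our main result. Its proof is completed at the end of this section.

**Theorem 5.1.** *There is an algorithm that decides each of the three refinement relations and has the following running time on valid instances. After preprocessing in time $|\mathcal L_1|^{O(1)}$, it stops within both of the bounds*

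1. $O(m\,n^{k^*+1})$, *and*
2. $m\,(k+h)^{O(\min(k,h))}$.

*The hidden constants are absolute, and $k^*$, $k$ and $h$ are not part of the input.*

The preprocessing computes $U_0$, $D$, and the sets $\mathsf{post}_a(q)$ and $\mathsf{enabled}(q)$, both as lists and as lookup tables. In a further $O(m)$ time we find the enabled actions of all implementation states and mark those that diverge. Membership in $G_s$ can then be tested in time proportional to one plus the out-degree of $s$.

### 5.1 Invariants as Clauses

A *clause* is a subset of $S_1$, and a *$\kappa$-clause* has at most $\kappa$ elements. A *clause system* $H$ assigns a family $H_s$ of clauses to each $s\in S_2$. It defines the upward closed families

$$J(H)_s=\{U\mid U\text{ meets every }C\in H_s\}.$$

We say that $H_s$ *implies* $P\subseteq S_1$ if $C\subseteq P$ for some $C\in H_s$. Finally, let

$$\mathsf{pre}_a(V)=D\cup\{q\mid\mathsf{post}_a(q)\cap V\ne\emptyset\}.$$

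**Lemma 5.2.** *$J(H)$ is a safe invariant if and only if the following conditions hold.*

- (C1) *$U_0$ meets every clause of $H_{\iota_2}$.*
- (C2) *For every $s\xrightarrow{a}_2t$ and $V\in H_t$, the family $H_s$ implies $\mathsf{pre}_a(V)$.*
- (C3) *For every $s$, the family $H_s$ implies $G_s$.*

*Proof.* If $H_s$ implies $P$, then all members of $J(H)_s$ meet $P$. Otherwise $S_1\setminus P$ belongs to $J(H)_s$ and avoids $P$. So (C3) expresses safety. A set $U$ meets $\mathsf{pre}_a(V)$ exactly when $U$ meets $D$ or $\mathsf{post}_a(U)$ meets $V$. So (C2) expresses closure under steps. Condition (C1) says that $U_0\in J(H)_{\iota_2}$. ∎

**Lemma 5.3.** *Let $J_s$ be upward closed with at most $\kappa$ minimal members. Let $H_s$ consist of all $\kappa$-clauses that meet every member of $J_s$. Then $J(H)_s=J_s$.*

*Proof.* Clearly $J_s\subseteq J(H)_s$. If $U\notin J_s$, choose an element outside $U$ from each minimal member of $J_s$. These elements form a clause in $H_s$ that avoids $U$. ∎

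**Proposition 5.4.** *For $1\le\kappa\le n$, one can decide in time $m\,n^{\kappa+1}(2e/\kappa)^\kappa(\kappa+1)^{O(1)}$ whether some system of $\kappa$-clauses satisfies (C1)–(C3).*

*Proof.* Conditions (C1) and (C2) are preserved by unions of systems, and (C3) is preserved by adding clauses. It therefore suffices to compute the greatest system of $\kappa$-clauses satisfying (C1) and (C2), and to test (C3) on it. To avoid comparing all pairs of clauses, we break (C2) into small moves.

For each transition $s\xrightarrow{a}_2t$, form a graph whose nodes are the pairs $(C,V)$ of clauses with $|C|+|V|\le\kappa$. An edge leads to each different node obtained by adding at most one element of $\mathsf{pre}_a(V)$ to $C$ and removing at most one element from $V$. Every edge increases $|C|-|V|$, so the graph is acyclic.

*Claim. For $\kappa$-clauses $C$ and $V$, there is a path from $(\emptyset,V)$ to $(C,\emptyset)$ iff $C\subseteq\mathsf{pre}_a(V)$.*

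Necessity follows because $\mathsf{pre}_a$ is monotone. For sufficiency, we construct a path through nodes $(C',V')$ satisfying

$$C'\subseteq C,\qquad C\setminus C'\subseteq\mathsf{pre}_a(V'),\qquad |V'|\le|C\setminus C'|.$$

These conditions imply $|C'|+|V'|\le\kappa$. Each state needs at most one element of $V'$ to justify its membership in $\mathsf{pre}_a(V')$. Hence we can first remove elements from $V$ until the conditions hold with $C'=\emptyset$.

Now suppose that $d=|C\setminus C'|>0$, and add one element of $C\setminus C'$ to $C'$. If $|V'|<d$, keep $V'$. If $|V'|=d$, the remaining $d-1$ states leave some element of $V'$ unneeded, and we remove it in the same move. The conditions are preserved, and the path ends in $(C,\emptyset)$. This proves the claim.

Start with all $\kappa$-clauses at every implementation state. In the graph of $s\xrightarrow{a}_2t$, give each node $(C,\emptyset)$ one extra successor, namely the clause $C$ at $s$. Apply the following rules exhaustively:

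- delete a clause at $\iota_2$ if it avoids $U_0$;
- delete a node if all its successors have been deleted;
- delete a clause $V$ at $t$ if $(\emptyset,V)$ has been deleted in the graph of some transition entering $t$.

By acyclicity, every surviving node has a path to a surviving clause. By the claim, the surviving clauses thus satisfy (C1) and (C2). Conversely, take any system of $\kappa$-clauses satisfying (C1) and (C2), together with all nodes that have a path to one of its clauses. By the claim, no rule can make the first deletion from this collection. So the surviving system is the greatest one.

Each graph has $\sum_{i\le\kappa}\binom{2n}{i}\le(2en/\kappa)^\kappa$ nodes, of out-degree $O(\kappa n)$. Nodes can be indexed in time polynomial in $\kappa$ by ranking subsets. If each node keeps a count of its surviving successors, every edge is handled a constant number of times. This gives the stated bound, which also covers the test of (C3). ∎

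### 5.2 Generating Clauses on Demand

To remove the dependence on $n$, we generate clauses only when they are needed. We begin with the empty clause at every state and weaken the system whenever a set is found that it must admit. If that set has $p$ elements, each clause it avoids is replaced by at most $p$ larger clauses.

The difficulty is to find such sets while keeping them small. Forward exploration may be too slow, by Proposition 4.3. Instead, we extract them from violations of (C2). The extracted sets need not be reachable, but the bound on the width ensures that they contain reachable sets. An approximation argument keeps them small.

In Algorithm 1, the positive integers $\kappa$ and $\eta$ are guesses for the width and the height.

**Algorithm 1.**

```
procedure LAZY(κ, η)
    if |U₀| > η then return unknown
    H_s := {∅} for every s
    WEAKEN(U₀, ι₂)
    while there are s –a→ t and V ∈ H_t such that H_s does not
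          imply pre_a(V) and IMAGE(s, a, V) returns a set W do
        WEAKEN(W, t)
    return true if H satisfies (C1)–(C3), and unknown otherwise

procedure WEAKEN(W, t)
    for each C ∈ H_t with C ∩ W = ∅ do
        remove C from H_t
        if |C| < κ then add C ∪ {q} to H_t for every q ∈ W

procedure IMAGE(s, a, V)
    W := ∅
    while some C ∈ H_s has post_a(q) ⊈ W for all q ∈ C \ pre_a(V) do
        choose an element of post_a(q) \ W for each q ∈ C \ pre_a(V)
        add all chosen elements to W
        if |W| > κη then return fail
    return W
```

The choices in IMAGE follow a fixed rule.

**Lemma 5.5.** *Suppose that $H_s$ consists of $\kappa$-clauses and does not imply $\mathsf{pre}_a(V)$. Then IMAGE$(s,a,V)$ stops after at most $\kappa\eta+1$ rounds, and the following hold.*

1. *If it returns $W$, then $W\cap V=\emptyset$, and some $U\in J(H)_s$ satisfies $U\cap D=\emptyset$ and $\mathsf{post}_a(U)\subseteq W$.*
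2. *If some $U\in J(H)_s$ avoids $\mathsf{pre}_a(V)$ and has $|\mathsf{post}_a(U)|\le\eta$, then it does not fail.*

*Proof.* Each set $C\setminus\mathsf{pre}_a(V)$ is nonempty, so every round adds between $1$ and $\kappa$ elements. This bounds the number of rounds.

(1) Only successors of states outside $\mathsf{pre}_a(V)$ are added, so $W$ avoids $V$. Take $U=\{q\notin\mathsf{pre}_a(V)\mid\mathsf{post}_a(q)\subseteq W\}$. This set avoids $D$, and it meets every clause of $H_s$ because the loop has ended.

(2) In each round, $U$ meets the selected clause $C$ in a state outside $\mathsf{pre}_a(V)$. The round therefore adds a new element of $\mathsf{post}_a(U)$. There are at most $\eta$ rounds, so $|W|\le\kappa\eta$ throughout. ∎

**Proposition 5.6.** *LAZY$(\kappa,\eta)$ runs in time $m(\kappa\eta+1)^{3\kappa}(\kappa+\eta)^{O(1)}$. It returns true only on valid instances, and it does so on every valid instance with $k\le\kappa$ and $h\le\eta$.*

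*Proof.* **Running time.** Regard the clauses that replace $C$ as its children. The clauses ever created at a state form a tree of depth at most $\kappa$ and branching at most $\kappa\eta$. This tree has at most $M=(\kappa\eta+1)^\kappa$ nodes.

Every call of WEAKEN removes a clause: the first removes $\emptyset$, and each later one removes $V$, by Lemma 5.5(1). Thus each $H_s$ changes at most $M$ times. A transition must be examined once initially, and again only when the family at one of its endpoints changes. One examination tries at most $M$ clauses $V$, each at cost $M(\kappa+\eta)^{O(1)}$. A work list of transitions gives the stated bound, which also covers the final test.

**Soundness.** This follows from the final test and Lemmas 5.2 and 3.3.

**Completeness.** Let the instance be valid, with $k\le\kappa$ and $h\le\eta$. In particular, $|U_0|\le\eta$. We show that the following property holds before and after every call of WEAKEN:

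$$\text{for all }s,\ H_s\text{ implies every }\kappa\text{-clause that meets all members of }I_s.\tag{I}$$

By Lemma 5.3, property (I) gives $J(H)_s\subseteq I_s$. It holds initially because $\emptyset\in H_s$.

Assume that (I) holds before a call WEAKEN$(W,t)$. Then $W\in I_t$. This is clear for the first call. For a later call, the set $U$ of Lemma 5.5(1) belongs to $I_s$ and avoids $D$, so $I_t$ contains $\mathsf{post}_a(U)$ and its superset $W$.

Let $K$ be a $\kappa$-clause meeting all members of $I_t$, and take $C\in H_t$ with $C\subseteq K$. If the call removes $C$, choose $q\in K\cap W$. Then $q\notin C$, so $|C|<\kappa$, and the call adds $C\cup\{q\}\subseteq K$. Hence (I) is preserved.

It remains to show that $I_s\subseteq J(H)_s$ when the loop ends. Consider a path from $(U_0,\iota_2)$ whose sets have at most $\eta$ elements. We prove by induction that its pairs belong to $J(H)$. The first call of WEAKEN admits the initial pair, and later calls can only enlarge $J(H)$.

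Consider a step $(U,s)\to(\mathsf{post}_a(U),t)$ on the path, with $U\in J(H)_s$. Suppose that $\mathsf{post}_a(U)$ avoids some $V\in H_t$. Since $U$ also avoids $D$, it avoids $\mathsf{pre}_a(V)$. So $H_s$ does not imply $\mathsf{pre}_a(V)$, and IMAGE succeeds by Lemma 5.5(2). This contradicts the fact that the loop has ended.

As $h\le\eta$, the final antichain is contained in $J(H)$. Thus $J(H)=I$, and the final test succeeds by Lemma 5.2. ∎

### 5.3 Replacing Sunflowers by Their Cores

When the height is smaller than the width, it is cheaper to store sets than clauses. A *sunflower* with *core* $Z$ is a family of sets whose pairwise intersections all equal $Z$.

**Lemma 5.7.** *If $I_s$ has at most $\kappa$ minimal members and contains a sunflower of $\kappa+1$ sets, then it contains the core.*

*Proof.* Two of the $\kappa+1$ sets contain the same minimal member. That member lies in their intersection. ∎

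Algorithm 2 explores forwards and inserts cores as sunflowers appear. The families $F_s$ and $\Pi_s(Z)$ and the work list are initially empty. Only nonempty families $\Pi_s(Z)$ are stored.

**Algorithm 2.**

```
procedure SUNFLOWER(κ, η)
    if |U₀| > η then return unknown
    INSERT(U₀, ι₂)
    while working is not empty do
        take (U, s) from working
        for each step (U, s) → (U', t) with |U'| ≤ η do INSERT(U', t)
    return true if the upward closures of the F_s form a safe
        invariant of width at most κ, and unknown otherwise

procedure INSERT(U, s)
    if U contains a member of F_s then return
    add U to F_s and (U, s) to working
    for each Z ⊊ U do
        if U \ Z avoids every member of Π_s(Z) then add U \ Z to Π_s(Z)
    for each Z ⊊ U, in order of increasing size, do
        if |Π_s(Z)| > κ then INSERT(Z, s)
```

**Proposition 5.8.** *SUNFLOWER$(\kappa,\eta)$ runs in time $m\,4^\eta((\kappa+1)\eta+1)^\eta(\kappa+\eta)^{O(1)}$. It returns true only on valid instances, and it does so on every valid instance with $k\le\kappa$ and $h\le\eta$.*

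*Proof.* **Running time.** Suppose that a call of INSERT raises $|\Pi_s(Z)|$ to $\kappa+1$. Until it calls INSERT$(Z,s)$, its recursive calls add only sets of size at most $|Z|$. Afterwards, $F_s$ contains a subset of $Z$. So no further proper superset of $Z$ is ever added, and $|\Pi_s(Z)|\le\kappa+1$ throughout.

If $U\in F_s$ and $Z\subsetneq U$, then $U\setminus Z$ meets $\bigcup\Pi_s(Z)$, because it was either added to $\Pi_s(Z)$ or met an existing member. This union has at most $(\kappa+1)\eta$ elements. Every member of $F_s$ can therefore be built from $\emptyset$ by at most $\eta$ additions, with at most $(\kappa+1)\eta$ choices for each. Hence

$$|F_s|\le((\kappa+1)\eta+1)^\eta.$$

Each member of $F_s$ causes at most $2^\eta$ recursive calls and at most one call per transition leaving $s$. With balanced search trees, a call costs $2^\eta(\kappa+\eta)^{O(1)}$, excluding recursion. The computation of a successor is abandoned as soon as it has more than $\eta$ elements.

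For the final test, we find the minimal members of each $F_s$ by looking up subsets. If there are at most $\kappa$ per state, the remaining conditions are checked on these members in time $m(\kappa+\eta)^{O(1)}$.

**Soundness.** This follows from the final test and Lemma 3.3.

**Completeness.** Let the instance be valid, with $k\le\kappa$ and $h\le\eta$. By induction, every set added to $F_s$ belongs to $I_s$. For successors this holds because $I$ is an invariant. For a recursive call with argument $Z$, the sets $Z\cup P$ with $P\in\Pi_s(Z)$ form a sunflower in $F_s$, so Lemma 5.7 applies.

Conversely, consider a path from $(U_0,\iota_2)$ whose sets have at most $\eta$ elements. We claim that, at termination, each pair $(U,s)$ on it has some $A\in F_s$ with $A\subseteq U$. This holds for the initial pair. If it holds for $(U,s)$ and the next pair is $(\mathsf{post}_a(U),t)$, then $A$ avoids $D$ and $|\mathsf{post}_a(A)|\le\eta$. So INSERT$(\mathsf{post}_a(A),t)$ was called, and $F_t$ contains a subset of $\mathsf{post}_a(U)$.

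The upward closure of $F_s$ is therefore $I_s$, and the final test succeeds. ∎

**Proof of Theorem 5.1.** We interleave two computations and return the first verdict.

The first applies Proposition 5.4 for $\kappa=1,\dots,n$. It returns true at the first success, and false if there is none. A success implies validity, by Lemmas 5.2 and 3.3. On a valid instance, Lemma 5.3 gives success for some $\kappa\le\min(k^*,n)$, since every clause is an $n$-clause. The series $\sum_\kappa(2e/\kappa)^\kappa(\kappa+1)^{O(1)}$ converges, so the time is $O(mn^{k^*+1})$.

The second tries budgets $\beta=2,4,8,\dots$. For each budget and all positive $\kappa,\eta\le\beta$, it runs LAZY$(\kappa,\eta)$ if $(\kappa+\eta)^\kappa\le\beta$, and SUNFLOWER$(\kappa,\eta)$ if $(\kappa+\eta)^\eta\le\beta$. It returns true when one of these runs does. By Propositions 5.6 and 5.8, this verdict is correct, and each budget costs $m\beta^{O(1)}$. On a valid instance, some run succeeds once $\beta\ge(k+h)^{\min(k,h)}$. This gives the second bound. ∎

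The antichain algorithm can be run alongside the whole procedure. The combination is then never slower than that algorithm by more than a constant factor, also on invalid instances.

## 6 Lower Bounds

The next theorem applies to all correct decision algorithms, including those that first minimise the LTSs. Write $\ell=|\mathcal L_1|+m$ for the input size.

**Theorem 6.1.** *Fix one of the three relations, and measure the running time of a correct decision algorithm on valid instances only.*

1. *Time polynomial in $\ell$ and the number of pairs in the final antichain is attainable if and only if $\mathsf P=\mathsf{NP}$.*
2. *For computable $f$, time $f(k)\ell^{O(1)}$ implies $\mathsf{FPT}=\mathsf{W[P]}$, and time $f(h)(\ell+k)^{O(1)}$ implies $\mathsf{FPT}=\mathsf{W[2]}$.*
3. *Fix $c\ge1$, $0<\varepsilon<1$ and an integer $\kappa>3c+1$. Suppose that time $O(|\mathcal L_1|^c+mn^{\kappa-2-\varepsilon})$ is attainable for width at most $\kappa$. Then, for some $\delta>0$, satisfiability of Boolean circuits with $\nu$ inputs and size $\sigma\ge\nu$ is decidable in time $2^{(1-\delta)\nu}\sigma^{O(1)}$.*
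4. *Fix $c\ge1$ and $0<\varepsilon<1$. Suppose that, for every fixed $\eta$, time $O(\ell^ck^{(1-\varepsilon)\eta})$ is attainable for height at most $\eta$. Then, for some $\delta>0$, satisfiability of CNF formulas with $\nu$ variables, length $\sigma$ and unrestricted clause size is decidable in time $2^{(1-\delta)\nu}\sigma^{O(1)}$.*

Item 3 complements the bound $O(mn^{k+1})$. Item 4 complements Proposition 5.8, whose bound for fixed $\eta$ is $O(m\kappa^{\eta+O(1)})$.

We do not assume the Exponential Time Hypothesis, whose refutation was recently announced [Ope26]. To our knowledge, the algorithms in the conclusions of items 3 and 4 are not known to exist. That of item 3 would imply $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ [Wil13].

### 6.1 A Counter That Stops at a Solution

We modify the counter of Section 4 so that it can pass a candidate only after refuting it. If every candidate can be refuted, the counter runs out and the refinement fails. Otherwise it stops at a solution, and the values above that solution are described by a small antichain.

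A *rule system* over $R$ has a set $X$ of *atoms*, disjoint from $R$, with a distinguished atom $\bot$. Its *rules* are tuples $(P,N,B,g)$ with $P,N\subseteq R$, $B\subseteq X$ and $g\in X$. For $x\subseteq R$, let $\mathsf{der}(x)$ be the least set of atoms such that, for every rule,

$$P\subseteq x,\quad N\cap x=\emptyset,\quad B\subseteq\mathsf{der}(x)\qquad\text{imply}\qquad g\in\mathsf{der}(x).$$

A *solution* is a nonempty candidate $x$ with $\bot\notin\mathsf{der}(x)$.

**Lemma 6.2.** *From a rule system with $p$ rules, one can construct in time $O((p+r)n^2)$ a specification with $n=r+|X|+1$ states and $p+2r+1$ visible actions. With the universal implementation, it has the following properties for all three relations.*

1. *The instance is valid if and only if there is a solution.*
2. *If $y$ is the largest solution, then $k\le r-|y|+1$ and $h\le w+|X|+1$.*

*Proof.* Let $Q=R\cup X$ and $Y=T_{r+1}\cup X$. The states are $Q\cup\{\iota_1\}$. The only transitions of $\iota_1$ are $\tau$-transitions to all states in $Y$. The successors of a state $q\in Q$ are as follows.

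| Action | Condition on $q$ | Successors |
|---|---|---|
| rule $(P,N,B,g)$ | $q\in N\cup B$ | $Q$ |
| | otherwise | $(\{q\}\setminus\{g\})\cup P$ |
| $\mathsf{inc}_j$, for $j\in R$ | $q=j$ | $Q$ |
| | $q\in R$ and $q>j$ | $\{q,j\}$ |
| | otherwise | $\{j\}$ |
| $\mathsf{dec}_j$, for $j\in R$ | $q=\bot$, or $q\in R$ and $q<j$ | $Q$ |
| | $q=j$ | $T_j\cup X$ |
| | otherwise | $\{q\}\cup X$ |
| $\mathsf{end}$ | $q\in R$ | $Y$ |
| | $q\in X$ | $\emptyset$ |

For nonempty $U\subseteq Q$ with $x=U\cap R$, the actions have these effects:

- A rule gives $Q$ if $U$ meets $N\cup B$, and $(U\setminus\{g\})\cup P$ otherwise.
- $\mathsf{inc}_j$ gives $Q$ if $j\in x$, and $\{i\in x\mid i>j\}\cup\{j\}$ otherwise.
- $\mathsf{dec}_j$ gives $Q$ if $\bot\in U$ or $x$ has an element below $j$. Otherwise it gives $x^-\cup X$ if $j\in x$, and $x\cup X$ if $j\notin x$.
- $\mathsf{end}$ gives $Y$ if $x\ne\emptyset$, and $\emptyset$ otherwise.

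No state diverges and all states of $Q$ are stable. So, for each relation, the empty set gives a witness and no set meeting $Q$ does.

**Counting down.** We have $U_0=Y\cup\{\iota_1\}$, and $\mathsf{end}$ leads from $U_0$ to $Y$. Let $x$ be a nonempty candidate. Starting from $x\cup X$, apply the rules that derive the atoms of $\mathsf{der}(x)$, in order of derivation. Each application removes its conclusion and changes nothing else. We reach $x\cup(X\setminus\mathsf{der}(x))$. If $x$ is not a solution, then $\bot$ is now absent, and $\mathsf{dec}_{\min x}$ leads to $x^-\cup X$.

If there is no solution, this process reaches $X$, and $\mathsf{end}$ then gives $\emptyset$. The instance is invalid.

Otherwise, let $y$ be the largest solution. By Lemma 4.2, the process reaches

$$A_0=y\cup(X\setminus\mathsf{der}(y)).$$

For each $j\in R\setminus y$, the action $\mathsf{inc}_j$ then gives

$$A_j=\{i\in y\mid i>j\}\cup\{j\}.$$

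All sets on these paths have at most $w+|X|+1$ elements.

**The invariant.** Let $J$ be the upward closure of these $r-|y|+1$ sets. A set $U$ contains some $A_j$ with $j\in R\setminus y$ exactly when $U\cap R>y$. Therefore

$$U\in J\quad\Longleftrightarrow\quad U\cap R>y\ \text{ or }\ U\supseteq A_0.$$

In particular, $J$ contains $x\cup X$ for every $x\ge y$, and hence contains $Y$, $U_0$ and $Q$.

We show that $J$ is closed under steps. By monotonicity it suffices to consider $U\in J$ with $U\subseteq Q$. Put $x=U\cap R$, so that $x\ge y$ and $x\neq\emptyset$. Steps that give $Q$ stay in $J$, and $\mathsf{end}$ gives $Y\in J$. Three cases remain.

- *A rule gives $(U\setminus\{g\})\cup P$.* If $x\cup P>y$, the result is in $J$. Otherwise $x=y$ and $P\subseteq y$, so $U\supseteq A_0$. Since $U$ avoids $N\cup B$, we have $N\cap y=\emptyset$ and $B\subseteq\mathsf{der}(y)$. Thus $g\in\mathsf{der}(y)$, and the result still contains $A_0$.
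- *The action is $\mathsf{inc}_j$ with $j\notin x$.* The result is larger than $x$, and hence larger than $y$.
- *The action is $\mathsf{dec}_j$ with $\bot\notin U$, and gives $x\cup X$ or $x^-\cup X$.* Since $\bot\in A_0$, we must have $x>y$. Lemma 4.2 gives $x^-\ge y$, so either result is in $J$.

Thus $J$ is an invariant. It is safe because all its members meet $R$, so the instance is valid. Its generators are reachable, so $J=I$. The bounds on width and height follow. ∎

### 6.2 Proof of Theorem 6.1

We use two kinds of rule systems.

**Circuits.** Take $b=1$, so that every subset of $R$ is a candidate. Consider a circuit with inputs $R$ and $\sigma$ gates of fan-in at most two. Convert its negation into a monotone circuit over literals, of size $O(r+\sigma)$. Use one atom for each literal and each gate, with $\bot$ for the output. A literal has one rule, which tests its input through $P$ or $N$. An AND gate has one rule and an OR gate has two. The solutions are exactly the nonempty sets accepted by the original circuit.

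**Hitting sets.** Given $N_1,\dots,N_p\subseteq R$ with $p\ge1$, take $X=\{\bot\}$ and the rules $(\emptyset,N_i,\emptyset,\bot)$. The solutions are the candidates that meet every $N_i$. If there is one, then $k\le r$ and $h\le w+2$.

In every reduction below, we run the supposed algorithm for as long as its bound allows on a valid instance, and accept exactly if it returns true within that time. By Lemma 6.2, this decides whether a solution exists. We may assume that $f$ is nondecreasing.

**Item 1.** Weighted circuit satisfiability asks whether a circuit with $r$ inputs accepts an assignment with exactly $d$ ones; we may assume $d<r$. The problem is NP-complete, and it is $\mathsf{W[P]}$-complete with parameter $d$ [DF99]. Modify the circuit to accept $x$ exactly when $R\setminus x$ is such an assignment. If there is a solution, the final antichain has at most $d+1$ pairs. The stated time bound thus implies $\mathsf P=\mathsf{NP}$.

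Conversely, the existence of a safe invariant with at most $p$ minimal pairs, for $p$ in unary, is in NP. If $\mathsf P=\mathsf{NP}$, test $p=1,2,\dots$, interleaved with any decision procedure. On a valid instance, the test succeeds by the time $p$ reaches the size of the final antichain.

**Item 2.** The reduction of item 1 gives $k\le d+1$, which proves the first claim. For the second, use Hitting Set with a universe of size $b$ and parameter $w$, which is $\mathsf{W[2]}$-complete [DF99]. Let each of the $w$ blocks be a copy of the universe, and let $N_i$ contain all copies of the elements of the $i$th given set. A solution exists exactly when there is a hitting set of size at most $w$. In that case $h\le w+2$ and $k\le bw$.

**Item 3.** Put $d=\kappa-1$ and $\lambda=\lceil\nu/d\rceil$. Keep $b=1$, and divide $r=d2^\lambda$ positions into $d$ groups of size $2^\lambda$. Build a circuit that accepts $x$ if exactly one position is missing from each group, and the concatenated binary indices of these positions satisfy the given circuit. Surplus bits are ignored.

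With $\mu=r\lambda+\sigma$, this circuit has size $O(\mu)$. The resulting instance has $n,m=O(\mu)$, and its size and construction time are $O(\mu^3)$. If it is valid, its width is at most $d+1=\kappa$. Satisfiability is thus decided in time $O(\mu^{3c}+\mu^{d-\varepsilon})$. Both exponents are less than $d$, and $\mu=O(2^{\nu/d}\sigma)$, which proves the claim.

**Item 4.** Divide the variables into $w$ groups of $\lceil\nu/w\rceil$, padding with unused variables. Let the elements of each block be the assignments to the corresponding group. Let $N_i$ contain those assignments that satisfy the $i$th clause. A candidate meets every $N_i$ exactly when the partial assignment it represents satisfies all clauses.

For fixed $w$, we have $r=O(2^{\nu/w})$, and the instance has size and construction time $O(\sigma r^3)$. With $\eta=w+2$, satisfiability is decided in time

$$2^{(3c+(1-\varepsilon)(w+2))\,\nu/w}\,\sigma^{O(1)}.$$

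For sufficiently large $w$, the coefficient of $\nu$ is less than one. ∎

**Remark 6.3.** Unless $\mathsf P=\mathsf{NP}$, the bound $O(mn^{k+1})$ cannot extend to invalid instances. Each invalid instance of Lemma 6.2 has the single minimal reachable pair $(\emptyset,\iota_2)$. A polynomial bound for those instances would decide weighted circuit satisfiability by a time-out.

## 7 Conclusion

A valid refinement can be established in polynomial time whenever some antichain of bounded width proves it. Forward exploration with subsumption does not achieve this in any search order. If the width and the height of the final antichain are both bounded, the time after preprocessing is linear in the implementation. Without a bound on the width, a small final antichain does not guarantee polynomial time unless $\mathsf P=\mathsf{NP}$.

We have not evaluated the new algorithms experimentally. It also remains open whether the second bound of Theorem 5.1 can be improved to $m\binom{k+h}{k}^{O(1)}$, in analogy with Proposition 4.1.
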